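\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\zer}{zer}

\title{Extra-Gradient Method with Flexible Anchoring:\\ A Short Proof of Strong Convergence and Residual Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Bo\c t and Chenchene for the Extra-Gradient method with general anchoring parameters. Strong convergence and the residual estimate each come from one application of the same quadratic identity. The proof covers all step sizes below $1/L$, gives explicit constants, and does not need the original assumption on the variation of the parameters. It also yields the residual rate $O(k^{-1})$ for the borderline parameter choice that the original estimate misses.
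\end{abstract}

\section{Introduction}

A vanishing pull towards a fixed anchor can make an iterative method converge strongly to a prescribed solution, and it can also speed up the decay of the residual. Let $M\colon H\to H$ be a monotone and $L$-Lipschitz continuous operator on a real Hilbert space, and suppose that the equation
\begin{equation}\label{eq:problem}
 M(x)=0
\end{equation}
has a nonempty solution set $\zer M$. In continuous time, anchoring at $v\in H$ leads to the Tikhonov flow $\dot x+M(x)+\varepsilon(t)(x-v)=0$. Its strong convergence was studied by Cominetti, Peypouquet and Sorin in \cite{cps08}, and its residual by Bo\c t and Nguyen in \cite{bn24}. In discrete time, the idea goes back to Halpern \cite{halpern67}. Yoon and Ryu in \cite{yr21} combined it with Korpelevich's Extra-Gradient (EG) method \cite{korpelevich76} to reach $\|M(x^k)\|=O(k^{-1})$, and Lee and Kim improved the constant in \cite{lk21}.

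Bo\c t and Chenchene in \cite{bc24} introduced a variant, called G-EAG, in which the anchoring parameters need not follow a fixed formula. Given $x^0,v\in H$, $\theta\in\big(0,\frac1L\big)$ and a nonnegative sequence $(\varepsilon^k)_k$, it iterates
\begin{equation}\label{eq:geag}
 \left\{\begin{aligned}
 y^{k+1}&=x^k-\theta\varepsilon^k(x^k-v)-\theta M(x^k)\,,\\
 x^{k+1}&=x^k-\theta\varepsilon^{k+1}(x^{k+1}-v)-\theta M(y^{k+1})\,.
 \end{aligned}\right.
\end{equation}
Their main result \cite[Theorem 2.3]{bc24} gives strong convergence to the projection of $v$ onto $\zer M$, together with a residual bound in terms of $(\varepsilon^k)_k$. Its hypotheses are
\begin{equation}\label{eq:eps}
 \varepsilon^k>0\ \text{ for all large } k\,,\qquad \lim_{k\to+\infty}\varepsilon^k=0\,,\qquad \sum_{k=0}^{+\infty}\varepsilon^k=+\infty\,,
\end{equation}
and
\begin{equation}\label{eq:ratio}
 \lim_{k\to+\infty}\frac{|\varepsilon^{k+1}-\varepsilon^k|}{\varepsilon^k}=0\,,
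\end{equation}
where eventual positivity is implicit in \eqref{eq:ratio}. The proof is modelled on the flow. It establishes in turn boundedness, vanishing of the residual and strong convergence, and most of its length goes into controlling the remainders of the discretization.

That proof is the only one of this theorem known to us, as the later analyses we are aware of concern other schemes. Chen in \cite{chen26} develops a common residual recursion for several regularized methods. His EG variant evaluates the second anchor term at the extrapolated point, and is analyzed for the step size $\frac1{8L}$ and a specific schedule. Jiang and Yoon in \cite{jy26} use a two-term potential for a framework whose anchoring weights are determined by the step sizes.

In this paper, we take plain EG as the model, rather than the flow. Two choices keep the remainders from appearing. For the residual, we expand squared norms around the actual step $x^k-x^{k+1}$. For the distance to the solution, we follow $x^k+\theta\varepsilon^k(x^k-v)$ instead of $x^k$, so that each iteration involves a single parameter. The resulting inequality retains the dissipation term of EG, and thus implies strong convergence on its own, with no prior information on boundedness or on the residual.

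\subsection{Contribution}
\begin{itemize}
 \item We prove the full statement of \cite[Theorem 2.3]{bc24} from two one-step inequalities, each a few lines long. Assumption \eqref{eq:ratio} is never used and the constants are explicit, cf.~Theorem \ref{thm:main}.
 \item As a by-product, we obtain $\|M(x^k)\|=O(k^{-\min\{\alpha,1\}})$ for $\varepsilon^k=\frac{\alpha}{\theta(k+\beta)}$. For $\alpha\le1$, this removes the loss in the exponent in \cite[Corollary 2.4]{bc24}, cf.~Corollary \ref{cor:linear}.
\end{itemize}

\subsection{Background and Preliminaries}

Our standing assumptions mean that $\langle M(x)-M(x'),x-x'\rangle\ge0$ and $\|M(x)-M(x')\|\le L\|x-x'\|$ for all $x,x'\in H$. We may take $L>0$. For $r,s,w\in H$ and $\lambda\in(0,1)$, we have
\begin{align}
 \|r\|^2-\|s\|^2&=2\langle r-s,w\rangle+\|r-w\|^2-\|s-w\|^2\,,\label{eq:identity}\\
 \|r+s\|^2&\le\frac{\|r\|^2}{1-\lambda}+\frac{\|s\|^2}{\lambda}\,.\label{eq:convex}
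\end{align}
The first relation follows by expanding the squares, the second from the convexity of $\|\cdot\|^2$.

We also need the standard fact that
\begin{equation}\label{eq:closed}
 w^j\rightharpoonup w\quad\text{and}\quad M(w^j)\to0\qquad\Longrightarrow\qquad M(w)=0\,.
\end{equation}
Here is Minty's classical argument. Passing to the limit in $\langle M(p)-M(w^j),p-w^j\rangle\ge0$ gives $\langle M(p),p-w\rangle\ge0$ for all $p\in H$. Taking $p=w-tM(w)$, dividing by $t>0$ and letting $t\to0$ gives $M(w)=0$. The same argument shows that $\zer M=\bigcap_{p\in H}\{w:\langle M(p),p-w\rangle\ge0\}$. Hence $\zer M$ is closed and convex, and has a unique element of minimum norm.

\subsection{The Unanchored Case}

Our two lemmas extend known computations for EG, that is, for \eqref{eq:geag} with $\varepsilon^k\equiv0$. We recall them for orientation only. Choosing $(r,s,w)=(M(x^k),M(x^{k+1}),M(y^{k+1}))$ in \eqref{eq:identity} leads to
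\[
 \|M(x^{k+1})\|^2\le\|M(x^k)\|^2-(1-\theta^2L^2)\|M(x^k)-M(y^{k+1})\|^2\,.
\]
This use of the identity appears in Cai, Oikonomou and Zheng \cite{coz22}; see also \cite{glg22} and \cite[Corollary 2.3]{ulg25}. Choosing $(r,s,w)=(x^k-x^*,x^{k+1}-x^*,y^{k+1}-x^*)$ with $x^*\in\zer M$ leads to Korpelevich's inequality
\[
 \|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\theta^2L^2)\|x^k-y^{k+1}\|^2\,.
\]
When the anchor is applied after a complete EG step, the last term is known to give strong convergence through a subsequence argument; see Maing\'e \cite{mainge08}, Kraikaew and Saejung \cite{ks14}, and the related technique in \cite{sy12}. We borrow this idea in the proof of Theorem \ref{thm:main}.

\section{A Direct Analysis of the Extra-Anchored-Gradient Method}

Replacing $M$ by $M(\cdot+v)$ and subtracting $v$ from the iterates reduces \eqref{eq:geag} to the case $v=0$, which we assume from now on. The projection of the anchor then becomes the element $x^*$ of minimum norm in $\zer M$. Set
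\[
 A:=\theta M\,,\qquad a_k:=\theta\varepsilon^k\,,\qquad \kappa:=1-\theta L\in(0,1)\,,
\]
so that $A$ is monotone and $(1-\kappa)$-Lipschitz continuous. In terms of
\[
 z^k:=A(x^k)+a_kx^k\qquad\text{and}\qquad u^k:=(1+a_k)x^k\,,
\]
the method reads
\begin{equation}\label{eq:scheme}
 y^{k+1}=x^k-z^k\,,\qquad u^{k+1}=x^k-A(y^{k+1})\,.
\end{equation}
The two quantities to be estimated are
\[
 \psi^k:=\frac12\|M(x^k)+\varepsilon^kx^k\|^2=\frac{\|z^k\|^2}{2\theta^2}\qquad\text{and}\qquad\varphi^k:=\|u^k-x^*\|^2\,.
\]

\subsection{Technical Lemmas}

Each lemma concerns a single iteration. In the proofs, we drop the index $k$, mark the index $k+1$ with a plus sign, and write $y:=y^{k+1}$.

\begin{lemma}[Residual]\label{lem:residual}
Let $k\ge0$ and $d^k:=x^k-x^{k+1}$. Then
\begin{equation}\label{eq:res1}
 \|z^k\|^2-\|z^{k+1}\|^2\ge2\langle a_kx^k-a_{k+1}x^{k+1},d^k\rangle+\kappa\|z^k-d^k\|^2\,.
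\end{equation}
If $\delta\in(0,1)$ and $0<a_k\le\kappa\delta/4$, it follows that
\begin{equation}\label{eq:res2}
 \|z^{k+1}\|^2\le\big(1-2(1-\delta)a_k\big)\|z^k\|^2+\frac{(a_{k+1}-a_k)^2}{\delta a_k}\|x^{k+1}\|^2\,.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:identity},
\[
 \|z\|^2-\|z^+\|^2=2\langle z-z^+,d\rangle+\|z-d\|^2-\|z^+-d\|^2\,.
\]
Monotonicity gives $\langle z-z^+,d\rangle\ge\langle ax-a_+x^+,d\rangle$. By \eqref{eq:scheme}, we have $z-d=x^+-y$ and $z^+-d=A(x^+)-A(y)$, so Lipschitz continuity gives $\|z^+-d\|^2\le(1-\kappa)\|z-d\|^2$. This proves \eqref{eq:res1}.

Now write $ax-a_+x^+=ad+(a-a_+)x^+$ in \eqref{eq:res1} and apply Young's inequality to get
\[
 \|z\|^2-\|z^+\|^2\ge(2-\delta)a\|d\|^2+\kappa\|z-d\|^2-\frac{(a-a_+)^2}{\delta a}\|x^+\|^2\,.
\]
By \eqref{eq:convex} with $\lambda=\delta/2$, and since $4(1-\delta)\le(2-\delta)^2$ and $4a\le\kappa\delta$,
\[
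 2(1-\delta)a\|z\|^2\le\frac{4(1-\delta)}{2-\delta}a\|d\|^2+\frac{4a}{\delta}\|z-d\|^2\le(2-\delta)a\|d\|^2+\kappa\|z-d\|^2\,.
\]
The last two displays give \eqref{eq:res2}.
\end{proof}

\begin{lemma}[Distance]\label{lem:distance}
If $0<a_k\le\kappa$, then
\begin{equation}\label{eq:dist}
 \varphi^{k+1}\le\frac{\varphi^k+a_k\big(\|x^*\|^2-g^k\big)}{1+a_k}\,,\qquad\text{where}\quad g^k:=\Big(1-\frac{a_k}{\kappa}\Big)\|x^k\|^2+\frac{\kappa}{a_k}\|z^k\|^2\ge0\,.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:identity} with $w=y-x^*$, and by \eqref{eq:scheme},
\[
 \|x-x^*\|^2-\|u^+-x^*\|^2=2\langle A(y),y-x^*\rangle+\|z\|^2-\|u^+-y\|^2\,.
\]
The inner product is nonnegative by monotonicity. Moreover, $u^+-y=(A(x)-A(y))+ax$ and $\|A(x)-A(y)\|\le(1-\kappa)\|z\|$. Thus \eqref{eq:convex} with $\lambda=\kappa$ gives $\|u^+-y\|^2\le(1-\kappa)\|z\|^2+\frac{a^2}{\kappa}\|x\|^2$, and so
\[
 \varphi^+\le\|x-x^*\|^2-\kappa\|z\|^2+\frac{a^2}{\kappa}\|x\|^2=\|x-x^*\|^2+a\|x\|^2-ag=\frac{\varphi+a\|x^*\|^2}{1+a}-ag\,.
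\]
The last equality follows by expanding $\varphi=\|(1+a)x-x^*\|^2$. Since $ag\ge\frac{ag}{1+a}$, we obtain \eqref{eq:dist}.
\end{proof}

\subsection{Main Convergence Result}

The following is \cite[Theorem 2.3]{bc24}, with hypothesis \eqref{eq:ratio} removed and with $k_0$ and $\widetilde C_\delta$ specified.

\begin{theorem}\label{thm:main}
Let $(x^k)_k$ be generated by \eqref{eq:geag} with $v=0$, $\theta\in\big(0,\frac1L\big)$ and a nonnegative sequence $(\varepsilon^k)_k$ satisfying \eqref{eq:eps}.
\begin{enumerate}
 \item[(i)] The sequence $(x^k)_k$ converges strongly to the minimum norm solution $x^*$ of \eqref{eq:problem}. In particular, $R:=\sup_k\|x^k\|$ is finite.
 \item[(ii)] Let $\delta\in(0,1)$ and choose $k_0$ such that $0<\theta\varepsilon^k\le\delta(1-\theta L)/4$ for all $k\ge k_0$. Then
 \begin{equation}\label{eq:rate}
  \psi^{k+1}\le\frac{\psi^{k_0}}{\gamma^k}+\frac{\widetilde C_\delta}{\gamma^k}\sum_{j=k_0}^k\gamma^j\varepsilon^j\left(\frac{\varepsilon^{j+1}-\varepsilon^j}{\theta\varepsilon^j}\right)^2\qquad\text{for all }k\ge k_0\,,
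 \end{equation}
 where $\gamma^k:=\prod_{l=k_0}^k\big(1-2(1-\delta)\theta\varepsilon^l\big)^{-1}$ and $\widetilde C_\delta:=\frac{\theta R^2}{2\delta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $c>0$. We claim that $g^k\ge\|x^*\|^2-c$ for all large $k$. Otherwise $g^k<\|x^*\|^2-c$ along a subsequence. Since $a_k\to0$, the definition of $g^k$ shows that, along this subsequence,
\[
 \limsup\|x^k\|^2\le\|x^*\|^2-c\qquad\text{and}\qquad z^k\to0\,,
\]
and therefore $A(x^k)=z^k-a_kx^k\to0$. Being bounded, the subsequence has a weak cluster point. This point is a zero of $M$ by \eqref{eq:closed}, and its norm is less than $\|x^*\|$ by weak lower semicontinuity. This contradicts the choice of $x^*$ and proves the claim.

Lemma \ref{lem:distance} now gives
\[
 \varphi^{k+1}-c\le\frac{\varphi^k-c}{1+a_k}\qquad\text{for all large }k\,.
\]
As $\prod_k(1+a_k)=+\infty$, iterating yields $\limsup_k\varphi^k\le c$. Since $c$ was arbitrary, $u^k\to x^*$, and hence $x^k=u^k/(1+a_k)\to x^*$.

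(ii) For $j\ge k_0$, multiply \eqref{eq:res2} at index $j$ by $\gamma^j/(2\theta^2)>0$. With $\gamma^{k_0-1}:=1$, this gives
\[
 \gamma^j\psi^{j+1}\le\gamma^{j-1}\psi^j+\widetilde C_\delta\,\gamma^j\varepsilon^j\left(\frac{\varepsilon^{j+1}-\varepsilon^j}{\theta\varepsilon^j}\right)^2.
\]
Summing over $j=k_0,\dots,k$ and dividing by $\gamma^k$ proves \eqref{eq:rate}.
\end{proof}

\begin{remark}[The other sequences]
By (i) and the continuity of $M$, we also have $M(x^k)\to0$, $\psi^k\to0$ and $y^k\to x^*$.
\end{remark}

\begin{remark}[An a priori constant]
Dropping $g^k$ in \eqref{eq:dist} shows that $\varphi^k\le\max\{\varphi^{k_0},\|x^*\|^2\}$ for all $k\ge k_0$. Only these indices enter the proof of (ii), and $\|x^k\|\le\|u^k\|$. Hence $R$ can be replaced in $\widetilde C_\delta$ by $\|x^*\|+\max\{\|u^{k_0}-x^*\|,\|x^*\|\}$.
\end{remark}

\subsection{Choices of \texorpdfstring{$\varepsilon^k$}{epsilon}}

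The proof of the main theorem is complete, and we turn to explicit rates for the two schedules treated in \cite[Corollaries 2.4 and 2.5]{bc24}. Both satisfy \eqref{eq:eps}. We keep the setting of Theorem \ref{thm:main}, write $t:=k+\beta$, and use
\begin{equation}\label{eq:bias}
 \theta\|M(x^k)\|\le\|z^k\|+Ra_k\,.
\end{equation}

\paragraph{Linear:} Here it pays to use \eqref{eq:res1} directly, without Young's inequality. This gives a discrete version of the integration by parts in \cite{bn24}, a route that is suggested but not carried out in \cite[Remark 1.1]{bc24}.

\begin{corollary}\label{cor:linear}
Let $\varepsilon^k=\frac{\alpha}{\theta(k+\beta)}$ with $\alpha,\beta>0$, and set $m:=\min\{\alpha,1\}$. Then $\|M(x^k)\|=O(k^{-m})$ as $k\to+\infty$.
\end{corollary}

\begin{proof}
Put $s:=a_k+a_{k+1}=\frac{\alpha(2t+1)}{t(t+1)}$, and let $k$ be so large that $t>1$ and $s<\kappa$. We have
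\[
 2\langle a_kx^k-a_{k+1}x^{k+1},d^k\rangle=s\|d^k\|^2+(a_k-a_{k+1})\big(\|x^k\|^2-\|x^{k+1}\|^2\big)\,,
\]
while \eqref{eq:convex} with $\lambda=s/\kappa$ gives $s\|d^k\|^2+\kappa\|z^k-d^k\|^2\ge(s-s^2/\kappa)\|z^k\|^2$. Thus \eqref{eq:res1} implies
\[
 \|z^{k+1}\|^2\le\Big(1-s+\frac{s^2}{\kappa}\Big)\|z^k\|^2+\frac{\alpha}{t(t+1)}\big(\|x^{k+1}\|^2-\|x^k\|^2\big)\,.
\]
Multiply by $t(t+1)$ and set $V^k:=t(t-1)\|z^k\|^2+\alpha(R^2-\|x^k\|^2)$, a sum of two nonnegative terms. If $C$ is an upper bound for the bounded sequence $t(t+1)s^2/\kappa$, we get
\[
 V^{k+1}\le V^k+\big(2(1-m)t+C\big)\|z^k\|^2\le\Big(1+\frac{2(1-m)}{k}+O(k^{-2})\Big)V^k\,.
\]
Iterating and using $1+r\le e^r$ gives $V^k=O(k^{2(1-m)})$. Hence $\|z^k\|=O(k^{-m})$, and \eqref{eq:bias} concludes the proof.
\end{proof}

\paragraph{Power:} For more slowly vanishing parameters, \eqref{eq:res2} is enough.

\begin{corollary}\label{cor:power}
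Let $\varepsilon^k=\frac{\alpha}{(k+\beta)^\eta}$ with $\alpha,\beta>0$ and $\eta\in(0,1)$. Then $\|M(x^k)\|=O(k^{-\eta})$ as $k\to+\infty$.
\end{corollary}

\begin{proof}
We have $0\le1-a_{k+1}/a_k\le\frac1{t+1}$ and $ta_k\to+\infty$. For $W^k:=t^2\|z^k\|^2$ and all large $k$, inequality \eqref{eq:res2} with $\delta=\frac12$ therefore gives
\[
 W^{k+1}\le\Big(1+\frac1t\Big)^2(1-a_k)W^k+2R^2a_k\le\Big(1-\frac{a_k}2\Big)W^k+2R^2a_k\le\max\{W^k,4R^2\}\,.
\]
Hence $\|z^k\|=O(k^{-1})$, and \eqref{eq:bias} applies.
\end{proof}

\section{Conclusion}

In suitable variables, the two standard computations for EG carry over to the anchored scheme, and each gives one half of the theorem of Bo\c t and Chenchene. This also separates the roles of the hypotheses: strong convergence needs only \eqref{eq:eps}, and the variation of $(\varepsilon^k)_k$ enters only the rate. For the Tikhonov flow, by contrast, convergence can fail without a condition on the variation \cite{cps08}. Our argument gains from the term $\kappa\|z^k\|^2$ in Lemma \ref{lem:distance}, which has no counterpart in continuous time. We have not optimized the constants, and make no claim on how they compare with those of \cite{lk21}.

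\end{document}
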